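# The Price of Equal Treatment in Stochastic Equitable Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic equitable resource allocation problem of Dey, Kim and Mehrotra minimizes the expected Hoover index of the benefits that $n$ customers derive from $m$ suppliers. We ask whether statistically identical (exchangeable) customers should receive identical allocations. In general they should not, and we study the worst-case factor by which identical allocations increase expected inequality. With two or more suppliers this factor is exactly $n$. With one supplier it is at most $2$, equals $2$ for two customers, and tends to $4/3$ as $n\to\infty$. The values $n$ and $4/3$ are the same for the Gini index. The upper bounds hold for any number of scenarios and extend to permutation-invariant ambiguity sets. For one supplier and i.i.d. benefits, we also show that equal treatment is optimal if the log-benefits have a log-concave density. In that setting, for $n\ge3$, an Atkinson index makes equal treatment optimal under every distribution if and only if it is at least as inequality averse as the Cobb-Douglas index.

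*Keywords:* Fractional programming, Equitable resource allocation, Exchangeability, Inequality index, Worst-case analysis

## 1. Introduction

Suppose that supplier $i\in[m]$ sends $x_{ij}$ units of a resource to customer $j\in[n]$ before the unit benefits $b_{ij}$ are known. Customer $j$ obtains the benefit $u_j(x)=\sum_i b_{ij}x_{ij}$. Dey et al. (2024) formulate the search for an equitable allocation as the stochastic convex fractional program

$$
\min_{x\in\mathcal X}\ \mathbb E\left[\sum_{j=1}^n\left|\frac{u_j(x)}{\sum_l u_l(x)}-\frac1n\right|\right]. \tag{1}
$$

The set $\mathcal X$ consists of all $x\ge0$ that satisfy $\sum_jx_{ij}\le r_i$ and $u_j(x)\le d_j$ almost surely, together with the efficiency constraint $\mathbb E\sum_ju_j(x)\ge\delta\theta^*$. Here $r$ and $d$ are supplies and demands, and $\theta^*$ is the largest expected total benefit that they permit.

Suppose now that relabeling the customers does not change the distribution of the data. Does (1) then give every customer the same bundle? If it does not, how much equity is lost by requiring this?

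For a convex objective nothing would be lost, because an optimal solution could be averaged over all relabelings. An expectation of ratios is not convex, and the following examples show that (1) can prefer to discriminate.

### 1.1. Motivating Examples

#### 1.1.1. One Supplier

Let the unit benefits of two customers be $(9,1)$ or $(1,9)$ with equal probability. The equal split has objective value $0.8$. A split in the proportion $1:9$ gives perfect equality in the first scenario. In the second scenario it adds little inequality, since the shares there were already close to extreme. Its objective value is $20/41<0.49$.

#### 1.1.2. Two Suppliers

Let one resource have a sure benefit, and let a second have a huge benefit with small probability $q$, independently for each customer. The efficiency constraint forces the second resource to be used. If it is shared equally, a very unequal outcome has probability about $nq$. If one customer receives all of it, this probability is $q$.

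### 1.2. Contributions

We define the *price of equal treatment* as the worst ratio, over instances with exchangeable customers, of the best objective value attainable with identical bundles to the optimal value of (1). Section 4 shows that the price is exactly $n$ whenever $m\ge2$.

Our main result, Theorem 5.1, shows that with one supplier the price stays bounded, however widely the benefits vary. Let

$$
\kappa_n=\frac{\lfloor n^2/4\rfloor}{n(n-1)}.
$$

The price lies between $1/(1-\kappa_n)$ and $2$, and it converges to $4/3$. It equals $1/(1-\kappa_n)$ on the class of instances in which the below-average unit benefits of each scenario coincide.

The result rests on an inequality for random permutations. Multiply $n$ incomes by arbitrary positive factors that are assigned in uniformly random order. Then the expected Hoover or Gini index is at least $3/4-o(1)$ times its original value, and $3/4$ is best possible.

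Section 6 gives conditions under which equal treatment is exactly optimal with one supplier. Section 7 treats the distributionally robust model.

## 2. Literature Review

### 2.1. Equitable Allocation and Symmetry

Dey et al. (2024), extending Kim & Mehrotra (2021), solve (1) by branch and bound. With $K$ scenarios, their iteration bound has order $\epsilon^{-K/2}$. They also study the trade-off between equity and efficiency numerically. Theorem 5.1 gives a guarantee of another kind: for one supplier and exchangeable customers, the equal split is a constant-factor approximation for every $K$.

The optimality of symmetric decisions under convexity goes back at least to Marshall & Proschan (1965) and Samuelson (1967). That non-convexity can justify unequal treatment of equals is known in urban economics (Mirrlees, 1972), taxation (Stiglitz, 1982) and contest design (Drugov & Ryvkin, 2017). We know of no worst-case bounds for the case in which the objective is itself expected inequality.

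Our ratio is modeled on the price of fairness of Bertsimas et al. (2011), which Donahue & Kleinberg (2020) study under uncertain demand. That quantity measures the efficiency lost to fairness. Ours measures the equality of outcomes lost to equality of treatment.

### 2.2. Inequality under Random Rescaling

For an infinite population, multiplying incomes by an independent random factor increases inequality in the Lorenz order (see Arnold, 1987). This follows from Jensen's inequality because the population mean is deterministic. In (1) the mean is random, and it need not concentrate even when $n$ is large. Theorem 5.1 determines, in the limit, how far the classical conclusion can then fail.

The closest relatives of Section 6.1 are unbiasedness theorems for tests of homogeneity, proved for normal variances by Cohen & Strawderman (1971) and for exponential families by Cohen & Sackrowitz (1987). Our proof there uses a transposition argument of the kind developed by Hollander et al. (1977).

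## 3. A General Framework

For $u\in\mathbb R^n_+\setminus\{0\}$, let $\bar u$ denote the mean of its coordinates. The Hoover and Gini indices are

$$
H(u)=\frac1{2n\bar u}\sum_j|u_j-\bar u|,\qquad G(u)=\frac1{2n^2\bar u}\sum_{j,l}|u_j-u_l|.
$$

For an index $I$, put $h_I(x)=\mathbb E[I(u(x))]$. The objective of (1) is $2h_H$. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$, and $\circ$ denotes the coordinatewise product.

We fix $n\ge2$ and $\delta\in(0,1]$, and assume the following.

(A1) The data $b_{ij},r_i,d_j$ are positive, $b$ is integrable, and $\theta^*>0$. The value $d_j=\infty$ is allowed.

(A2) The law of $(b,r,d)$ is invariant under permutations of the customers.

For a permutation $\pi$, let $x^\pi$ be the allocation that gives customer $j$ the bundle that $x$ gives to $\pi(j)$. If $x\in\mathcal X$, then (A2) implies $x^\pi\in\mathcal X$ and $h_I(x^\pi)=h_I(x)$. Since $\mathcal X$ is convex, the average $x^{\rm eq}$ of all the $x^\pi$ belongs to

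$$
\mathcal X^{=}=\{x\in\mathcal X:\ x_{ij}=x_{il}\text{ for all }i,j,l\}.
$$

The price of equal treatment $\Pi_I(m,n)$ is the smallest $C$ such that

$$
\min_{x\in\mathcal X^=}h_I(x)\le C\min_{x\in\mathcal X}h_I(x)
$$

for all instances satisfying (A1) and (A2). Our lower bounds on $\Pi_I$ use finitely many scenarios and demands too large to bind. They are valid for every $\delta$.

**Proposition 3.1.** *The Hoover index satisfies*

$$
nH(u)=\sum_j\Big(\frac{u_j}{\bar u}-1\Big)_+=\sum_j\Big(1-\frac{u_j}{\bar u}\Big)_+=n-\sum_j\min\Big\{1,\frac{u_j}{\bar u}\Big\}. \tag{2}
$$

*Each $I\in\{H,G\}$ is continuous, symmetric and scale invariant, and has the following properties.*

*(a) The function $u\mapsto\bar u\,I(u)$ is convex, and $H\le I\le1$.*

*(b) If $u$ has $s$ coordinates equal to one and the others equal to zero, then $I(u)=1-s/n$.*

*(c) If $0\le v\le u$, $v\ne0$, and the two vectors differ in at most $\epsilon n$ coordinates, then $I(u)\ge I(v)-2\epsilon$.*

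*Proof.* See Appendix A. $\square$

## 4. Several Suppliers

**Theorem 4.1.** *For $I\in\{H,G\}$ and $m\ge2$, we have $\Pi_I(m,n)=n$. The lower bound holds even when all the $b_{ij}$ are independent.*

*Proof.* By Proposition 3.1(a), $I(u(x))$ is quasi-convex in $x$ in each scenario. The allocation $x^{\rm eq}$ is also the average of $x^\sigma$ over the $n$ cyclic shifts $\sigma$. Hence

$$
I(u(x^{\rm eq}))\le\max_\sigma I(u(x^\sigma))\le\sum_\sigma I(u(x^\sigma)). \tag{3}
$$

Taking expectations gives $h_I(x^{\rm eq})\le n\,h_I(x)$.

For the lower bound, let the first $m-1$ suppliers have total supply $n$ and unit benefits equal to one. Let supplier $m$ have supply $n$. Its unit benefits are independent, equal to $M$ with probability $q$ and to $1/M$ otherwise. Their mean is $\mu\ge qM$, and $\theta^*=n(1+\mu)$.

Give each customer one unit from the first $m-1$ suppliers, and give customer 1 the entire supply of supplier $m$. This allocation is feasible, and its objective tends to $q(1-1/n)$ as $M\to\infty$.

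An allocation in $\mathcal X^=$ gives each customer $y\le1$ units from the first $m-1$ suppliers and $z\le1$ units from the last. Feasibility requires $y+z\mu\ge\delta(1+\mu)$, so $z\ge\delta/2$ for large $M$. With probability $nq(1-q)^{n-1}$, exactly one $b_{mj}$ equals $M$. On this event the index tends to $1-1/n$, uniformly over the feasible pairs $(y,z)$. Thus $\Pi_I(m,n)\ge n(1-q)^{n-1}$, and we let $q\to0$. $\square$

## 5. A Single Supplier

Let $m=1$, so that $u(x)=b\circ x$. Every allocation in $\mathcal X^=$ has objective $\mathbb E[I(b)]$. If the demands do not bind, every allocation that uses the whole supply is feasible, because the $b_j$ have a common mean.

### 5.1. A Lower Bound

**Proposition 5.1.** *For $I\in\{H,G\}$, we have $\Pi_I(1,n)\ge1/(1-\kappa_n)$.*

*Proof.* Let $b$ be a uniformly random permutation of $(M,1,\dots,1)$, and let $M\to\infty$. The objective of the equal split tends to $1-1/n$.

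Now give each of $s$ favored customers $M$ times as much as each of the others. If the large unit benefit falls on a favored customer, the index again tends to $1-1/n$. Otherwise, $s+1$ customers obtain equal benefits that dominate all the others, and the index tends to $1-(s+1)/n$. The objective therefore tends to

$$
1-\frac1n-\frac{n-s}{n}\cdot\frac sn=\Big(1-\frac1n\Big)\Big(1-\frac{s(n-s)}{n(n-1)}\Big).
$$

Take $s=\lfloor n/2\rfloor$. $\square$

### 5.2. Upper Bounds for Every Number of Customers

By (A2), $h_I(x)$ is the average of $h_I(x^\pi)$ over all $\pi$. It therefore suffices to fix one realization $\beta>0$ of $b$ and compare $\mathbb E_\pi[I(\beta\circ x^\pi)]$ with $I(\beta)$, where $\pi$ is uniformly random.

In the rest of Section 5, all expectations are over $\pi$. By continuity we assume $x>0$, and by scale invariance we assume $\bar\beta=1$. We write

$$
X_j=x_{\pi(j)},\qquad u_j=\beta_jX_j,\qquad S=\bar u.
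$$

**Proposition 5.2.** *For all $\beta,x>0$, we have $\mathbb E[H(u)]\ge H(\beta)/2$.*

*Proof.* We first show that the index can be bounded using a weighted subpopulation. For $\phi\in[0,1]^n\setminus\{0\}$, let $\tau=\sum_j\phi_ju_j/\sum_j\phi_j$. Then

$$
nH(u)\ \ge\ \sum_j\phi_j\Big(\frac{u_j}\tau-1\Big)_+=\sum_j\phi_j\Big(1-\frac{u_j}\tau\Big)_+. \tag{4}
$$

The equality follows from the definition of $\tau$. The inequality follows from (2), using the first sum when $\tau\ge\bar u$ and the second when $\tau\le\bar u$.

We may assume that $\beta$ is not constant. Let $P=\{j:\beta_j<1\}$ and $R=[n]\setminus P$. Let $w=\sum_{l\in R}\beta_l$, and let $\alpha$ be the mean of $\beta$ over $P$. Then $w+\alpha|P|=n$ and $nH(\beta)=w-|R|$. Define

$$
Y=\frac1w\sum_{l\in R}\beta_lX_l,\qquad z_j=\frac{X_j}{X_j+Y}\quad(j\in P),\qquad Z=\sum_{j\in P}z_j.
$$

Choose $\phi_l=1$ on $R$ and $\phi_j=1-z_j$ on $P$. Since $\phi_jX_j=Yz_j$ on $P$, we have

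$$
\tau=\frac{Y\big(w+\sum_{j\in P}\beta_jz_j\big)}{n-Z}.
$$

Keeping only the terms indexed by $R$ in the first sum of (4) gives

$$
nH(u)+|R|\ge\frac{wY}{\tau}=\frac{w(n-Z)}{w+\sum_{j\in P}\beta_jz_j}.
$$

Condition on the restriction of $\pi$ to $R$. This fixes $Y$ and the multiset of the $z_j$, which is assigned to $P$ uniformly at random. The denominator thus has conditional mean $w+\alpha Z$. By Jensen's inequality, the right-hand side has conditional mean at least

$$
\psi(Z):=\frac{w(n-Z)}{w+\alpha Z}.
$$

The function $\psi$ is convex and decreasing. Also, $z_j$ is convex in $Y$, and $\mathbb E[X_j/(X_j+X_l)]=1/2$ for $l\neq j$. Hence $\mathbb E Z\le|P|/2$, and

$$
n\,\mathbb E[H(u)]\ge\psi(|P|/2)-|R|=\frac{n(w-|R|)}{n+w}.
$$

The result follows because $w\le n$. $\square$

The constant $\kappa_n$ enters the upper bounds through the next lemma.

**Lemma 5.1.** *For $j\ne l$, we have $\mathbb E[\min\{1,X_j\}(1-X_l)_+]\le\kappa_n$.*

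*Proof.* With $\xi_c=\min\{1,x_c\}$, the expectation is $\sum_{c\ne e}\xi_c(1-\xi_e)/(n(n-1))$. The sum is affine in each $\xi_c$, so its maximum over $[0,1]^n$ is attained at a vertex. At a vertex with $s$ ones it equals $s(n-s)\le\lfloor n^2/4\rfloor$. $\square$

**Proposition 5.3.** *If all below-average coordinates of $\beta$ are equal, then $\mathbb E[H(u)]\ge(1-\kappa_n)H(\beta)$ for every $x>0$.*

*Proof.* Assume that $\beta$ is not constant, take $P,R,\alpha$ as in the proof of Proposition 5.2, and scale $x$ so that $\bar x=1$. Then

$$
S=\alpha+\sum_{l\in R}\lambda_lX_l,\qquad\lambda_l=\frac{\beta_l-\alpha}n\ge0,\qquad\sum_{l\in R}\lambda_l=1-\alpha.
$$

For $j\in P$, let $q_j=\min\{1,u_j/S\}$. We have $q_jS\le\alpha X_j$. Since $S\ge\alpha$, we also have $q_j\le\min\{1,X_j\}$. Therefore

$$
q_j=q_jS+q_j(1-S)\le\alpha X_j+\min\{1,X_j\}\sum_{l\in R}\lambda_l(1-X_l)_+.
$$

Lemma 5.1 gives $\mathbb E[1-q_j]\ge(1-\kappa_n)(1-\alpha)$. Sum over $j\in P$ and use (2). $\square$

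### 5.3. The Sharp Asymptotic Constant

The last proof uses the deterministic lower bound $S\ge\alpha$, which fails for general $\beta$. We recover it approximately by truncating both $\beta$ and $x$. Truncation causes an additive error, so nearly constant vectors $\beta$ need a separate estimate. Both arguments start from the following lemma.

**Lemma 5.2.** *Let $I\in\{H,G\}$ and $\bar\beta=\bar x=1$. Then*

*(a) $\mathbb E[I(u)]\ge\max\{I(\beta),I(x)\}-\mathbb E[(1-S)_+(1-H(u))]$;*

*(b) $\mathbb E[I(u)]\ge I(\beta)(1-2I(\beta))$.*

*Proof.* Since $\mathbb Eu=\beta$, Proposition 3.1(a) and Jensen's inequality give $\mathbb E[SI(u)]\ge I(\beta)$. The vector $u$ is a rearrangement of $x\circ\beta^{\pi^{-1}}$, so likewise $\mathbb E[SI(u)]\ge I(x)$. Now take expectations in the identity

$$
I(u)=SI(u)+(1-S)-(1-S)(1-I(u)).
$$

Part (a) follows from $\mathbb ES=1$ and $0\le1-I\le1-H$.

For (b), note that $S-1=\frac1n\sum_j(\beta_j-1)(X_j-1)$. Thus

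$$
\mathbb E(1-S)_+=\tfrac12\mathbb E|S-1|\le2H(\beta)H(x)\le2I(\beta)\max\{I(\beta),I(x)\}.
$$

Together with (a), this proves (b) when $I(\beta)\le1/2$. Otherwise (b) is trivial. $\square$

**Proposition 5.4.** *For $I\in\{H,G\}$ and all $\beta,x>0$,*

$$
\mathbb E[I(\beta\circ x^\pi)]\ge(1-\kappa_n)I(\beta)-3(n-1)^{-1/4}.
$$

*Proof.* Let $\epsilon=\frac12(n-1)^{-1/4}$. To *truncate* a positive vector means to cap its coordinates at its $\lceil\epsilon n\rceil$-th largest coordinate. This changes fewer than $\epsilon n$ coordinates. The resulting vector $v$ has $\max_jv_j\le\bar v/\epsilon$, so

$$
\frac1n\sum_j(v_j-\bar v)^2\le\frac{\bar v^2}{\epsilon}. \tag{5}
$$

*Step 1: truncating the allocation.* By Proposition 3.1(c), truncating $x$ increases $I(\beta\circ x^\pi)$ by at most $2\epsilon$. We replace $x$ by its truncation, scale it so that $\bar x=1$, and subtract $2\epsilon$ at the end.

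*Step 2: decomposing the denominator.* Let $t$ be the level at which $\beta$ is truncated, and let $a\le1$ be the mean of its truncation. In this proof put $R=\{l:\beta_l>t\}$ and $P=[n]\setminus R$. Then $|R|<\epsilon n$, and the mean $\alpha$ of $\beta$ over $P$ satisfies $\alpha\le a$.

Let $\lambda_l=(\beta_l-t)/n$ for $l\in R$. By (2),

$$
\sum_{l\in R}\lambda_l=1-a\le\frac1n\sum_{l\in R}\beta_l\le H(\beta)+\epsilon. \tag{6}
$$

Write $S=S'+\Delta$, where

$$
S'=a+\sum_{l\in R}\lambda_lX_l\ge a,\qquad\Delta=\frac1n\sum_j\min\{\beta_j,t\}X_j-a.
$$

We have $\mathbb E\Delta=0$. The variance of a permutation sum $\sum_jv_jx_{\pi(j)}$ is

$$
\frac1{n-1}\sum_j(v_j-\bar v)^2\sum_c(x_c-\bar x)^2
$$

(see Hoeffding, 1951). Applying (5) to both truncated vectors gives

$$
\mathbb E\Delta_-=\tfrac12\mathbb E|\Delta|\le\frac{a}{2\epsilon\sqrt{n-1}}. \tag{7}
$$

*Step 3: replacing $S$ by $S'$.* For every $j$,

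$$
\min\{1,u_j/S\}\le\min\{1,u_j/S'\}+\Delta_-/a.
$$

This is clear if $S\ge S'$. Otherwise $\min\{1,u_j/S'\}\ge(S/S')\min\{1,u_j/S\}$, so the two minima differ by at most $1-S/S'\le\Delta_-/a$.

By (2), it follows that

$$
1-H(u)\le Q+\epsilon+\frac{\Delta_-}a,\qquad Q:=\frac1n\sum_{j\in P}\min\{1,u_j/S'\}.
$$

We also have $(1-S)_+\le(1-S')_++\Delta_-$, $(1-S')_+\le1-a$ and $0\le 1-H(u)\le1$. Combining these bounds yields

$$
(1-S)_+(1-H(u))\le(1-S')_+Q+\epsilon+\frac{\Delta_-}a. \tag{8}
$$

*Step 4: averaging over $P$.* Condition on the restriction of $\pi$ to $R$, which fixes $S'$. Each remaining amount $x_c$ goes to a uniformly random member of $P$. By concavity and $\alpha\le a\le S'$,

$$
\mathbb E\big[Q\,\big|\,\pi|_R\big]\le\frac1n\sum_{c\notin\pi(R)}\min\Big\{1,\frac{\alpha x_c}{S'}\Big\}\le\frac1n\sum_{j\in P}\min\{1,X_j\}.
$$

Moreover, $(1-S')_+\le\sum_{l\in R}\lambda_l(1-X_l)_+$. Since $P$ and $R$ are disjoint, Lemma 5.1 and (6) give

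$$
\mathbb E[(1-S')_+Q]\le\kappa_n(1-a)\le\kappa_nI(\beta)+\epsilon.
$$

Substitute this bound and (7) into the expectation of (8), and apply Lemma 5.2(a). Including the loss from Step 1, the original allocation satisfies

$$
\mathbb E[I(\beta\circ x^\pi)]\ge(1-\kappa_n)I(\beta)-4\epsilon-\frac1{2\epsilon\sqrt{n-1}}.
$$

The two error terms sum to $3(n-1)^{-1/4}$. $\square$

**Theorem 5.1.** *Under (A1) and (A2), the following hold.*

*(a) For $I\in\{H,G\}$,*

$$
1-\kappa_n-24(n-1)^{-1/4}\le\frac1{\Pi_I(1,n)}\le1-\kappa_n.
$$

*In particular, $\lim_{n\to\infty}\Pi_I(1,n)=4/3$.*

*(b) We have $\Pi_H(1,n)\le2$ for every $n$, with equality for $n=2$.*

*(c) Among single-supplier instances in which the below-average unit benefits of each scenario are equal, the price for $H$ is exactly $1/(1-\kappa_n)$.*

*Proof.* If $I(\beta)\le1/8$, Lemma 5.2(b) gives $\mathbb E[I(u)]\ge\frac34I(\beta)\ge(1-\kappa_n)I(\beta)$, because $\kappa_n\ge1/4$. If $I(\beta)>1/8$, the error in Proposition 5.4 is at most $24(n-1)^{-1/4}I(\beta)$. In both cases,

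$$
\mathbb E[I(\beta\circ x^\pi)]\ge\big(1-\kappa_n-24(n-1)^{-1/4}\big)I(\beta). \tag{9}
$$

Integrating over $\beta$ gives the first inequality in (a). Proposition 5.1 gives the second, and $\kappa_n\to1/4$.

Part (b) follows from Propositions 5.1 and 5.2, since $\kappa_2=1/2$. Part (c) follows from Proposition 5.3, because the instances of Proposition 5.1 belong to the stated class. $\square$

**Remark 5.1.** The price is bounded because (1) measures the shares in the $\ell_1$ norm. Replace it by the $\ell_p$ norm with $p>1$, and let $M\to\infty$ in the instance of Proposition 5.1. The equal split has limiting objective at least $1-1/n$. Dividing the supply equally among $s=\lceil\sqrt n\rceil$ customers gives at most $2s/n+2s^{1/p-1}$, which tends to zero. The price is then unbounded in $n$.

## 6. Optimality of Equal Treatment

We keep $m=1$ and give two conditions under which the equal split is optimal. The first restricts the distribution and the second restricts the index.

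### 6.1. Log-Concave Distributions

**Theorem 6.1.** *Suppose that $(\log b_1,\dots,\log b_n)$ has a permutation-invariant log-concave density. Let $I$ be a scale-invariant index that agrees on the unit simplex with a finite symmetric convex function on $\mathbb R^n$, such as $H$ or $G$. Then, for every nonzero $x\ge0$, the variable $I(b\circ x)$ is stochastically at least as large as $I(b)$. In particular, the equal split is optimal.*

*Proof.* It suffices to compare the expectations of $\varphi(I(\cdot))$ for smooth nondecreasing $\varphi$. By continuity we may take $x>0$. By convolution with a radial kernel, we may also assume that the convex function $F$ extending $I$ is smooth.

Put $J=\varphi(F)$. Symmetry and convexity of $F$ imply

$$
(s_j-s_l)\big(\partial_jJ(s)-\partial_lJ(s)\big)\ge0.
$$

Let $V=\log b$ have density $f$, and let $y=\log x$. Define $s_j(z)=e^{z_j}/\sum_le^{z_l}$ and $\Phi(t)=\mathbb E[J(s(V+ty))]$. Along this path $ds_j/dt=\sum_ls_js_l(y_j-y_l)$. Hence

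$$
\Phi'(t)=\sum_{j<l}(y_j-y_l)\,\mathbb E[\chi_{jl}(V+ty)],
$$

where $\chi_{jl}(z)$ is $s_js_l(\partial_jJ-\partial_lJ)$ evaluated at $s(z)$.

Let $z'$ denote $z$ with coordinates $j$ and $l$ exchanged. Then $\chi_{jl}(z')=-\chi_{jl}(z)$, and $\chi_{jl}(z)\ge0$ when $z_j>z_l$. Therefore

$$
\mathbb E[\chi_{jl}(V+ty)]=\int_{z_j>z_l}\chi_{jl}(z)\,\big[f(z-ty)-f(z'-ty)\big]\,dz.
$$

Suppose that $y_j\ge y_l$, $z_j>z_l$ and $t\ge0$. Then $z-ty$ lies on the segment joining $z'-ty$ and $(z'-ty)'$. Symmetry and log-concavity of $f$ show that the bracket is nonnegative. The case $y_l\ge y_j$ follows by exchanging the two indices.

Thus every term of $\Phi'(t)$ is nonnegative for $t\ge0$, and $\Phi(1)\ge\Phi(0)$. $\square$

The hypothesis holds for i.i.d. uniform, gamma and lognormal benefits.

The conclusion does not extend to two suppliers. In the proof of Theorem 4.1, take $m=2$, $d_j=\infty$, $b_{1j}=\exp(N_j'/M)$ and $b_{2j}=M^{N_j-c}$. Here the $N_j,N_j'$ are independent standard normal variables and $\Pr(N_j>c)=q$. The same limits hold as $M\to\infty$, so independent lognormal benefits give ratios arbitrarily close to $n$.

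### 6.2. Arbitrary Independent Benefits

Call an index *impartial* if the equal split is optimal in every single-supplier instance with i.i.d. unit benefits.

Let $M_\rho(u)=(\frac1n\sum_ju_j^\rho)^{1/\rho}$, with the usual limits for $\rho\in\{0,-\infty\}$ and for zero coordinates. The indices of Atkinson (1970) are $A_\rho=1-M_\rho/M_1$ for $-\infty\le\rho<1$. A smaller $\rho$ expresses greater aversion to inequality.

**Theorem 6.2.** *(a) Let $n\ge3$, and let $I$ be a scale-invariant index that is continuous and Schur-convex on the unit simplex. If $I$ is impartial, then it takes its maximum value at every vector with a zero coordinate.*

*(b) For every $n$ and every $\rho\in[-\infty,0]$, the index $A_\rho$ is impartial.*

*Proof.* (a) Let $I_s$ be the value of $I$ at a vector with $s$ ones and $n-s$ zeros. Let each $b_j$ equal $1$ with probability $\eta\in(0,1)$, and otherwise be uniform on $\{M,M^2,\dots,M^L\}$. Take the demands too large to bind, and divide the supply equally among $s$ customers.

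With probability $\eta^s$, these customers all have unit benefit $1$. Otherwise their largest unit benefit is unique, except on an event of probability at most $n^2/L$. As $M\to\infty$ and then $L\to\infty$, the objective therefore tends to $I_1-\eta^s(I_1-I_s)$.

Comparing $s=n$ with $s=n-1$, impartiality gives $I_1-I_{n-1}\le\eta(I_1-I_n)$ for every $\eta$. Hence $I_{n-1}\ge I_1$. By Schur-convexity, $I_1$ is the maximum of $I$, and every vector with a zero coordinate has index at least $I_{n-1}$.

(b) If some $x_j=0$, the index equals its maximum value $1$. We may therefore assume $x>0$.

For a measurable $k\ge0$, define

$$
F_k(u)=\int_0^\infty\prod_jk(tu_j)\,\frac{dt}t,\qquad g(t)=\mathbb E[k(tb_1)].
$$

Independence, the arithmetic-geometric mean inequality and the scale invariance of $dt/t$ give

$$
\mathbb E[F_k(b\circ x)]=\int_0^\infty\prod_jg(tx_j)\frac{dt}t\le\frac1n\sum_j\int_0^\infty g(tx_j)^n\frac{dt}t=\mathbb E[F_k(b)].
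$$

It remains to write $M_\rho/M_1$ as a nonnegative mixture of functions $F_k$. For $\rho=0$, we have $M_0/M_1=nF_k$ with $k(z)=z^{1/n}e^{-z}$.

For $\rho=-\gamma<0$, take $k_s(z)=\exp(-z-(s/z)^\gamma)$. Integrating first in $s$ and then in $t$ gives

$$
\int_0^\infty F_{k_s}(u)\,ds=\frac{\Gamma(1+1/\gamma)}{n^{1+1/\gamma}}\cdot\frac{M_\rho(u)}{M_1(u)}.
$$

The case $\rho=-\infty$ follows by bounded convergence. $\square$

**Corollary 6.1.** *The Hoover and Gini indices are impartial if and only if $n=2$. For $n\ge3$, the index $A_\rho$ is impartial if and only if $\rho\le0$.*

*Proof.* For $n=2$, we have $H=G=A_{-\infty}/2$. For $n\ge3$, the indices $H$, $G$ and $A_\rho$ with $0<\rho<1$ are continuous and Schur-convex, and have $I_{n-1}<I_1$. Apply Theorem 6.2. $\square$

The threshold case is $1-A_0(u)=n\prod_ju_j^{1/n}/\sum_ju_j$. This is the Cobb-Douglas efficiency ratio from the other application in Dey et al. (2024), with equal exponents, equal unit costs and no fixed cost.

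## 7. Distributionally Robust Optimization

The upper bounds of Sections 4 and 5 hold scenario by scenario, so they also apply when the distribution is ambiguous.

**Corollary 7.1.** *Let $\mathcal X$ be a convex set of nonzero allocations, and let $\mathcal D$ be a set of distributions of positive unit benefits. Suppose that both sets are invariant under relabeling the customers. For $I\in\{H,G\}$, put $h(x)=\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[I(u(x))]$.*

*Then every $x\in\mathcal X$ satisfies $x^{\rm eq}\in\mathcal X$ and $h(x^{\rm eq})\le n\,h(x)$. If $m=1$, the factor $n$ can be replaced by $4/3+O(n^{-1/4})$, and also by $2$ when $I=H$.*

*Proof.* Inequalities (3) and (9) and Proposition 5.2 bound $I(u(x^{\rm eq}))$ by the stated factor times an average of the values $I(u(x^\pi))$. Take expectations, and use $\mathbb E_{\mathbb P}[I(u(x^\pi))]\le h(x^\pi)=h(x)$. $\square$

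The individual members of $\mathcal D$ need not be exchangeable. For example, $\mathcal D$ may be a Euclidean Wasserstein ball centered at an exchangeable distribution.

## 8. Concluding Remarks

Minimizing expected inequality can require treating identical customers differently. With several suppliers, forbidding this can cost a factor of $n$. With one supplier, the cost in model (1) is at most $2$, and its worst case tends to $4/3$. Since unequal bundles can be assigned by lottery without changing the objective, these factors also measure the advantage of a fair lottery over identical bundles.

We have not determined $\Pi_H(1,n)$ exactly for $n\ge3$. We conjecture that it equals $1/(1-\kappa_n)$, as it does for $n=2$ and on the class in Theorem 5.1(c). The error term in Theorem 5.1(a) identifies the limit, but it improves on the bound $2$ only when $n$ is roughly $10^8$ or more. The exact single-supplier price under i.i.d. benefits is also open. By Corollary 6.1, it exceeds one for every $n\ge3$.

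## Appendix A. Proofs

*Proof of Proposition 3.1.* The numbers $u_j/\bar u-1$ sum to zero, which gives (2). Continuity, symmetry and scale invariance follow from the definitions. The function $\bar uI(u)$ is convex because it is a sum of absolute values of linear functions.

By (2) and the identity $|s-t|=s+t-2\min\{s,t\}$,

$$
1-H(u)=\frac1n\sum_j\min\Big\{1,\frac{u_j}{\bar u}\Big\},\qquad1-G(u)=\frac1{n^2}\sum_{j,l}\frac{\min\{u_j,u_l\}}{\bar u}. \tag{A.1}
$$

Since $\frac1n\sum_l\min\{u_j,u_l\}\le\min\{u_j,\bar u\}$, we obtain $0\le1-G\le1-H$. This completes (a). Substitution in (A.1) gives (b).

For (c), let $E$ be the set of coordinates where $u$ and $v$ differ. The terms of (A.1) that involve an index in $E$ contribute at most $|E|/n$ to $1-H(u)$ and at most $2|E|/n$ to $1-G(u)$. Every other term is at most the corresponding term for $v$, because $\bar u\ge\bar v$. Thus $1-I(u)\le1-I(v)+2\epsilon$. $\square$
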